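# An Elementary Proof of the Limitations on Quantum Key Repeaters with PPT Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some quantum states with positive partial transpose (PPT) contain almost one bit of secret key. Bäuml, Christandl, Horodecki and Winter showed that an untrusted repeater station may be able to pass on almost none of it, and recent work has shown that the key repeater rate of two finite-dimensional PPT links is exactly zero. Here we give an elementary proof of the latter statement, and hence of the former. It evaluates a two-by-two block matrix and its partial transpose on a single vector, and uses no entanglement measure or operator mean. The same argument bounds the key repeater rate of any two finite-dimensional states by the average of their logarithmic negativities.

---

Noise limits the distance over which quantum key distribution can operate. A quantum repeater overcomes this by dividing the line into shorter links, distilling maximally entangled pairs on each and joining them at an intermediate station [1]. A single link, however, can supply secret key even if no such pairs can be distilled from it, as certain PPT states demonstrate [2, 3]. One would like to know whether this kind of key can also be carried past a station that is not trusted.

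Bäuml, Christandl, Horodecki and Winter [4] formalised the question through the quantum key repeater rate. They bounded this rate for PPT links and concluded that it can be close to zero while each link holds close to one bit of key. Versions for channels [5] and for private states under one-way communication [6] followed.

In 2026, He [7] and, independently, Blakaj, Theurer and Horodecki [8] proved that the rate vanishes for all PPT links. The latter proof builds on an inequality from [9], and a channel version is given in [10]. A sharp form of the underlying estimate, obtained with the operator geometric mean, is due to Gao; it is presented and extended in [11].

In this work we show that the whole obstruction follows from one choice of test vector. The vanishing of the rate and the sharp constant are known, and our contribution to them is the proof. The extension to logarithmic negativity is, to our knowledge, new.

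## Results

*The Quantum Key Repeater Rate*

Alice shares copies of a state $\rho$ with Charlie, who shares copies of $\tilde\rho$ with Bob. All systems are finite-dimensional. The three use local operations and classical communication (LOCC), after which Charlie's systems are discarded. The key repeater rate $K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)$ is the best rate at which this leaves Alice and Bob with private bits. We write $K_D$ for the distillable key of one link and $\Gamma$ for the transpose on Charlie's systems. Supplementary Note 1 gives the definitions.

The main theorem of [4] (its Supplementary Note 4) consists of a bound and a separation. The bound says that for PPT states

$$
K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\le\min\{E(\rho^\Gamma),E(\tilde\rho^\Gamma)\},\tag{1}
$$

where $E$ is $K_D$ or either of its known upper bounds, the regularised relative entropy of entanglement and the squashed entanglement. The separation is given by PPT states $\rho_d$ of local dimension $2d$ with

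$$
K_D(\rho_d)\ge1-2h(p),\qquad K_{A\leftrightarrow C\leftrightarrow B}(\rho_d\otimes\rho_d)\le2p\log(2d)-p\log p.\tag{2}
$$

Here $p=1/(\sqrt d+1)$ and $h$ is the binary entropy.

*PPT Links Yield No Key*

Every private state with $m$ key bits comes with a projective test that it passes with certainty. We prove that the output of a repeater protocol on PPT links passes this test with probability at most $2^{-m}$, however many copies are used. Not even one private bit can then be approximated, so

$$
K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)=0\qquad\text{for all PPT }\rho,\tilde\rho.\tag{3}
$$

This implies (1) and the upper bound in (2), whose right-hand sides are non-negative.

The idea is that coherence between the key values $00$ and $11$ must be paid for with errors $01$ and $10$. The links are independent, so in each branch of the protocol the key values $ij$ carry a product weight $a_ib_j$. If the weights were numbers, the coherence $X$ would satisfy

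$$
2|X|\le2\sqrt{a_0b_0\,a_1b_1}\le a_0b_1+a_1b_0 .
$$

In fact they are operators on Charlie's systems, and $a_0$ need not commute with $a_1$. We exchange the two by using a pair of vectors related by $a_0v=a_1w$. The complete proof of (1)–(3), including the example, is in Supplementary Note 2. The only outside result it needs is the Devetak–Winter lower bound on the key of a single link, used for the example as in [4].

*Comparison with Earlier Proofs*

The proof in [4] transposes the protocol and invokes the theorem that the relative entropy of entanglement bounds the distillable key. It then estimates that entropy using a nearby separable state and Fannes' inequality. None of these steps is needed here.

The proof in [8] represents each branch by completely positive maps, reduces to a rank-one input and applies a filter that makes $a_0$ and $a_1$ commute. It splits the input with a spectral projector, estimates four trace norms and recombines the branches by Cauchy–Schwarz. This gives trace distance at least $1/10$ from a private bit. Our inequality is linear, so branches simply add, and it gives $1/2$ under the same hypothesis.

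Closest to ours is the argument of Gao as developed in [11, Theorems 5.1 and 5.2], which also covers a larger class of states. It already uses positive block matrices and the sum over pairs of key values. Specialised to our setting, it obtains Lemma 1 below from four properties of the operator geometric mean: its extremal characterisation, its symmetry, its multiplicativity under tensor products, and comparison with the arithmetic mean. The first of these rests in turn on Schur complements and the operator monotonicity of the square root. We replace all of this by the one-line identity (7).

*Bounding the Rate Beyond PPT States*

Applying Lemma 1 on a doubled space gives, for all states and unrestricted LOCC,

$$
K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\le\tfrac12E_N(\rho)+\tfrac12E_N(\tilde\rho),\tag{4}
$$

where $E_N(\rho)=\log\|\rho^\Gamma\|_1$ is the logarithmic negativity [12]. Equality holds for two maximally entangled states of the same dimension. The proof is in Supplementary Note 3.

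Besides its main theorem, [4] bounds the rate by a restricted relative entropy and, when Alice sends no messages, by entanglement cost and distillable entanglement. For completeness, Supplementary Note 4 gives short derivations of these two bounds, following the ideas of [4]. Neither Note 3 nor Note 4 is needed for (1)–(3).

## Discussion

The proof of (3) uses two facts about the links. Their independence makes the diagonal blocks products. The PPT property allows the two off-diagonal blocks to be exchanged. The output is never claimed to be separable, which is essential because the PPT-squared conjecture is false [9].

The bound (4) also settles a point left open in the discussion of [4]: whether the private bit defined by the swap operator loses key in a repeater already at shield dimension two. It does, since its repeater rate is at most $\log(3/2)<0.59$ while its key is at least one.

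We do not know whether the right-hand side of (4) can be replaced by half the distillable entanglement of $\rho\otimes\tilde\rho$ between Charlie and the two end nodes.

## References

1. H.-J. Briegel, W. Dür, J. I. Cirac and P. Zoller, Phys. Rev. Lett. **81**, 5932 (1998).
2. K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, Phys. Rev. Lett. **94**, 160502 (2005).
3. K. Horodecki, M. Horodecki, P. Horodecki and J. Oppenheim, IEEE Trans. Inf. Theory **55**, 1898 (2009).
4. S. Bäuml, M. Christandl, K. Horodecki and A. Winter, *Limitations on quantum key repeaters*, Nat. Commun. **6**, 6908 (2015); arXiv:1402.5927.
5. M. Christandl and A. Müller-Hermes, Commun. Math. Phys. **353**, 821 (2017).
6. M. Christandl and R. Ferrara, Phys. Rev. Lett. **119**, 220506 (2017).
7. Z. He, *Arbitrarily large link key, zero repeater key: two PPT barriers in quantum networks*, doi:10.5281/zenodo.23200366 (2026). Cited as reported in [8, 10].
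8. V. Blakaj, T. Theurer and K. Horodecki, *Secret key cannot be repeated through jointly undistillable states*, arXiv:2611.37916.
9. OpenAI, *Entanglement with zero distillable secret key in local dimension ten*, preprint, github.com/openai/math (2026).
10. S. Das, S. Bäuml and K. Horodecki, *The composition of any two PPT channels is key breaking*, arXiv:2612.02372.
11. V. Blakaj, K. Horodecki, S. Poszwa, T. Theurer and M. Winczewski, *NPT states with zero distillable secret key and the relative entropy of secrecy*, arXiv:2611.37775. We rely on this paper's account of Gao's work, its reference 20.
12. G. Vidal and R. F. Werner, Phys. Rev. A **65**, 032314 (2002).
13. M. M. Wilde, M. Tomamichel and M. Berta, IEEE Trans. Inf. Theory **63**, 1792 (2017).
14. M. Horodecki, P. Horodecki and R. Horodecki, Phys. Rev. Lett. **80**, 5239 (1998).
15. K. Horodecki, Ł. Pankowski, M. Horodecki and P. Horodecki, IEEE Trans. Inf. Theory **54**, 2621 (2008).
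16. I. Devetak and A. Winter, Proc. R. Soc. A **461**, 207 (2005).
17. P. Hayden, M. Horodecki and B. M. Terhal, J. Phys. A **34**, 6891 (2001).
18. M. Christandl and A. Winter, J. Math. Phys. **45**, 829 (2004).
19. M. M. Wilde, *Squashed entanglement and approximate private states*, Quantum Inf. Process. **15**, 4563 (2016).

## Supplementary Note 1

### Definitions

Logarithms are binary, and $\tau\approx_\epsilon\gamma$ means $\|\tau-\gamma\|_1\le\epsilon$. Charlie holds $C=C_AC_B$, where $C_A$ is his part of $\rho$ and $C_B$ his part of $\tilde\rho$. A state is PPT if $\rho^\Gamma\ge0$. Tensor powers of PPT states are PPT.

A private state [2, 3] with $m$ key bits, key part $AB$ and shield $A'B'$ has the form

$$
\gamma_m=2^{-m}\sum_{i,j=0}^{2^m-1}|ii\rangle\langle jj|\otimes U_i\sigma U_j^\dagger ,
$$

where $\sigma$ is a state and the $U_i$ are unitaries on $A'B'$. A private bit, or p-bit, has $m=1$.

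Put $L_i=\langle ii|\otimes U_i^\dagger$ and $L=2^{-m/2}\sum_iL_i$. Then $LL^\dagger=\mathbb 1$ and $\gamma_m=L^\dagger\sigma L$. The *privacy test* [3, 13]

$$
\Pi=L^\dagger L=2^{-m}\sum_{i,j}L_j^\dagger L_i
$$

is therefore a projector with $\operatorname{tr}\Pi\gamma_m=1$. Hence, for any state $\tau$,

$$
\tau\approx_\epsilon\gamma_m\quad\Longrightarrow\quad\operatorname{tr}\Pi\tau\ge1-\epsilon/2.\tag{5}
$$

The key repeater rate [4] is

$$
K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)=\inf_{\epsilon>0}\limsup_{n\to\infty}\sup_{\Lambda,\gamma_m}\Big\{\frac mn:\operatorname{tr}_C\Lambda\big(\rho^{\otimes n}\otimes\tilde\rho^{\otimes n}\big)\approx_\epsilon\gamma_m\Big\},
$$

where $\Lambda$ ranges over tripartite LOCC channels. The distillable key $K_D$ is defined in the same way for two parties sharing one link.

In Notes 2 and 3 we use only one property of LOCC: the channel $\Lambda$ has Kraus operators $F_t\otimes G_t\otimes H_t$, with the factors belonging to Alice, Bob and Charlie, respectively. We call $t$ a branch.

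## Supplementary Note 2

### Privacy Test Bound

We begin with the matrix inequality. Testing on an extremal eigenvector is a classical device, familiar from Lyapunov's matrix equation. The point here is the choice of the second vector $v$.

**Lemma 1.** *Let $a_0,a_1,b_0,b_1\ge0$ act on a finite-dimensional space, with each $a_i$ commuting with each $b_j$. If*

$$
\begin{pmatrix}a_0b_0&X\\X^\dagger&a_1b_1\end{pmatrix}\ge0\qquad\text{and}\qquad\begin{pmatrix}a_0b_0&X^\dagger\\X&a_1b_1\end{pmatrix}\ge0,\tag{6}
$$

*then $X+X^\dagger\le a_0b_1+a_1b_0$.*

**Proof.** Adding $\delta\mathbb 1$ with $\delta>0$ to each $a_i$ and $b_j$ preserves the hypotheses. By continuity we may thus assume that they are positive definite, and then so is $N=a_0b_1+a_1b_0$.

Let $\lambda$ be the maximum of $\langle w|X+X^\dagger|w\rangle/\langle w|N|w\rangle$ over $w\ne0$. A maximiser satisfies $(X+X^\dagger)w=\lambda Nw$. Define $v$ by $a_0v=a_1w$. Then

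$$
\langle v|N|w\rangle=\langle v|a_0b_1|w\rangle+\langle v|b_0a_1|w\rangle=\langle w|a_1b_1|w\rangle+\langle v|a_0b_0|v\rangle=:s>0.\tag{7}
$$

Evaluating both matrices in (6) on the vector $(v,-w)$ and adding, we get

$$
0\le2s-2\operatorname{Re}\langle v|X+X^\dagger|w\rangle=2s(1-\lambda).
$$

Hence $\lambda\le1$. ∎

We now apply this to each pair of key values.

**Theorem 2.** *Let $\rho,\tilde\rho$ be PPT states, $\Lambda$ an LOCC channel and $\tau=\operatorname{tr}_C\Lambda(\rho\otimes\tilde\rho)$. Every privacy test for $m$ key bits satisfies $\operatorname{tr}\Pi\tau\le2^{-m}$. Consequently $K_{A\leftrightarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)=0$.*

**Proof.** Fix a branch $t$ and put $\alpha=F_t\rho F_t^\dagger$, $\beta=G_t\tilde\rho G_t^\dagger$ and $M=H_t^\dagger H_t\ge0$. The branch contributes $\tau_t=\operatorname{tr}_C[M(\alpha\otimes\beta)]$ to $\tau$. Define operators on $C_A$, $C_B$ and $C$ by

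$$
a_i=\operatorname{tr}_{A'}\langle i|\alpha|i\rangle,\qquad b_j=\operatorname{tr}_{B'}\langle j|\beta|j\rangle,\qquad X_{ij}=\operatorname{tr}_{A'B'}\big[L_i(\alpha\otimes\beta)L_j^\dagger\big].
$$

We have $X_{ji}=X_{ij}^\dagger$. Also $X_{ii}=a_i\otimes b_i$, because $U_i$ cancels under the trace over the shield.

The block matrix $[X_{ij}]$ is the image of $\rho\otimes\tilde\rho$ under a completely positive map that does not act on $C$, so it is positive. The same map sends $(\rho\otimes\tilde\rho)^\Gamma\ge0$ to $[X_{ij}^T]$. The full transpose of this matrix, $[X_{ji}]$, is therefore positive too. Lemma 1, applied to rows and columns $i$ and $j$, gives

$$
X_{ij}+X_{ji}\le a_i\otimes b_j+a_j\otimes b_i\qquad(i<j).
$$

Summing over $i<j$ and including the diagonal terms,

$$
2^m\operatorname{tr}\Pi\tau_t=\sum_{i,j}\operatorname{tr}MX_{ij}\le\sum_{i,j}\operatorname{tr}M(a_i\otimes b_j)=\operatorname{tr}\tau_t .
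$$

The sum over $t$ proves $\operatorname{tr}\Pi\tau\le2^{-m}$.

This applies equally to the PPT states $\rho^{\otimes n}$ and $\tilde\rho^{\otimes n}$. By (5), an error $\epsilon<1$ then forces $m=0$ for every $n$. ∎

*Remark.* Evaluating a two-by-two principal block submatrix of $[X_{ij}^T]$ on a vector gives a sum of expectations of $(\rho\otimes\tilde\rho)^\Gamma$, one for each basis vector of the shield. Each is taken in a vector of Schmidt rank at most two across $AB:C$. Such expectations are non-negative, for all tensor powers, whenever $\rho\otimes\tilde\rho$ is undistillable across that cut [14]. The proof thus also works under the weaker hypothesis of [8]. Since it holds branch by branch, it allows postselection as well.

### Example: PPT states with almost one bit of key

It remains to check the key of the states in (2), which were constructed in [4] following [15]. We use the Devetak–Winter bound [16]: if local measurements on a state give outcomes $x,y$, and $E$ holds a purification of the state, then $K_D\ge I(x:y)-I(x:E)$. That this secret key rate is also a rate of private states is shown in [3].

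For $d\ge2$ let $\omega=e^{2\pi\mathrm i/d}$, and define on $\mathbb C^d\otimes\mathbb C^d$

$$
V=\sum_{k,l}\omega^{kl}|kl\rangle\langle lk|,\qquad W=\frac1{\sqrt d}\sum_{k,l}\omega^{kl}|kk\rangle\langle ll|,\qquad P=\sum_k|kk\rangle\langle kk|.
$$

Then $V$ is unitary, $W$ is the Fourier unitary on the range of $P$, and $V^\Gamma=\sqrt d\,W$. In the basis $00,01,10,11$ of two key qubits, let

$$
\rho_d=\frac1{2(d^2+d^{3/2})}\begin{pmatrix}\mathbb 1&0&0&V\\0&\sqrt d\,P&0&0\\0&0&\sqrt d\,P&0\\V^\dagger&0&0&\mathbb 1\end{pmatrix}.
$$

**Theorem 3.** *The state $\rho_d$ is PPT. With $p=1/(\sqrt d+1)$,*

$$
K_D(\rho_d)\ge1-h(p)-p\ge1-2h(p),\qquad K_{A\leftrightarrow C\leftrightarrow B}(\rho_d\otimes\rho_d)=0.
$$

**Proof.** Partial transposition fixes the diagonal blocks and moves the two off-diagonal blocks to the middle. Up to normalisation, $\rho_d^\Gamma$ is the direct sum of two identities and

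$$
\sqrt d\begin{pmatrix}P&W\\W^\dagger&P\end{pmatrix}\ge0 .
$$

So $\rho_d$ is PPT, and Theorem 2 gives the repeater rate.

The four corner blocks of $\rho_d$ form a p-bit of weight $1-p$, with $U_0=V$, $U_1=\mathbb 1$ and $\sigma=\mathbb 1/d^2$. The middle blocks have weight $p$ and uniformly random, opposite key values. Measuring the key qubits therefore gives $I(x:y)=1-h(p)$.

Choose a purification in which $E$ includes a flag for these two components. After the measurement the flag equals $x\oplus y$, which is independent of $x$. Given the p-bit component, $E$ is independent of $x$. Given the other, $E$ has at most one bit of information about $x$. Thus $I(x:E)\le p$. Finally, $p\le h(p)$ because $p\le1/2$. ∎

This completes the proof of (1)–(3). The key rate in (2) is printed as an equality in the theorem of [4], but the argument there establishes the lower bound, which is how we have stated it.

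## Supplementary Note 3

### Negativity Bound

When the links are not PPT, we let the modulus of the partial transpose supply the diagonal of the second block matrix.

**Theorem 4.** *Let $\rho,\tilde\rho$ be arbitrary states, $\Lambda$ an LOCC channel and $\tau=\operatorname{tr}_C\Lambda(\rho\otimes\tilde\rho)$. Every privacy test for $m$ key bits satisfies*

$$
\operatorname{tr}\Pi\tau\le2^{-m}\mu,\qquad\mu=\sqrt{\|\rho^\Gamma\|_1\|\tilde\rho^\Gamma\|_1}.
$$

*Consequently (4) holds.*

**Proof.** Put $\rho'=c\,|\rho^\Gamma|^\Gamma$ and $\tilde\rho'=c^{-1}|\tilde\rho^\Gamma|^\Gamma$, with $c>0$ chosen so that both have trace $\mu$. Fix a branch and keep the notation of Theorem 2. Define $a_i',b_j'$ from $\rho',\tilde\rho'$ as $a_i,b_j$ were defined from $\rho,\tilde\rho$. They are positive, being transposes of completely positive images of $|\rho^\Gamma|$ and $|\tilde\rho^\Gamma|$.

Omitting tensor signs, we have for all $i,j$, including $i=j$,

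$$
\begin{pmatrix}a_ib_i&X_{ij}\\X_{ji}&a_jb_j\end{pmatrix}\ge0,\qquad\begin{pmatrix}a_i'b_i'&X_{ji}\\X_{ij}&a_j'b_j'\end{pmatrix}\ge0.\tag{8}
$$

The first inequality holds as before. For the second, let $Z=(\rho\otimes\tilde\rho)^\Gamma$. Then $|Z|=(\rho'\otimes\tilde\rho')^\Gamma$ and

$$
\begin{pmatrix}|Z|&Z\\Z&|Z|\end{pmatrix}\ge0 .
$$

Conjugating this matrix by $L_i(F_t\otimes G_t)\oplus L_j(F_t\otimes G_t)$, tracing out the shield and taking the full transpose gives the claim.

Now apply Lemma 1 on $C\oplus C$ to

$$
\hat a_0=a_i\oplus a_i',\quad\hat b_0=b_i\oplus b_i',\quad\hat a_1=a_j'\oplus a_j,\quad\hat b_1=b_j'\oplus b_j,\quad\hat X=\begin{pmatrix}0&X_{ij}\\X_{ji}&0\end{pmatrix}.
$$

Since $\hat X$ is Hermitian, the two matrices in (6) coincide. After reordering, they equal the direct sum of the matrices in (8), so they are positive. The conclusion of the lemma, restricted to vectors $(w,w)$, reads

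$$
2(X_{ij}+X_{ji})\le a_ib_j'+a_j'b_i+a_i'b_j+a_jb_i'.
$$

Summing over all $i,j$ yields $\sum_{i,j}X_{ij}\le\frac12\sum_{i,j}(a_ib_j'+a_i'b_j)$. Take the trace against $M$ and sum over branches. As $\Lambda$ preserves the trace,

$$
2^m\operatorname{tr}\Pi\tau\le\tfrac12\operatorname{tr}\Lambda(\rho\otimes\tilde\rho')+\tfrac12\operatorname{tr}\Lambda(\rho'\otimes\tilde\rho)=\mu .
$$

For $n$ copies, $\mu$ becomes $\mu^n$. By (5), a protocol with error $\epsilon<2$ therefore has $m\le n\log\mu-\log(1-\epsilon/2)$, which proves (4). ∎

### Example: the swap p-bit

Let $\gamma$ be the p-bit with $\sigma=\mathbb 1/d^2$, $U_1=\mathbb 1$ and $U_0$ the swap on $\mathbb C^d\otimes\mathbb C^d$ [2]. The partial transpose of the swap has trace norm $d$, so $\|\gamma^\Gamma\|_1=1+1/d$. Hence

$$
K_D(\gamma)\ge1,\qquad K_{A\leftrightarrow C\leftrightarrow B}(\gamma\otimes\gamma)\le\log(1+1/d).
$$

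For this state, [4] gives a bound for single-copy protocols and large $d$. The bound $2\log(1+1/d)$ is proved in [6] for protocols in which Charlie receives no messages.

## Supplementary Note 4

We write $K_{A\leftarrow C\leftrightarrow B}$ for the rate when Alice sends no messages, and $K_{A\leftarrow C\rightarrow B}$ for the rate when only Charlie does.

### Restricted Relative Entropy Bound

For a state $\xi$ of the two links, let $D_{C\leftrightarrow AB}(\xi)=\inf_\sigma\sup_{\mathcal M}D(\mathcal M(\xi)\|\mathcal M(\sigma))$. Here $\sigma$ is separable across $A:C_A:C_B:B$, and $\mathcal M$ is an LOCC measurement across $C:AB$. For $D_{C\rightarrow AB}$, only Charlie may communicate. The superscript $\infty$ denotes regularisation.

**Proposition 5** ([4]). *For all $\rho\otimes\tilde\rho$, we have $K_{A\leftrightarrow C\leftrightarrow B}\le D^\infty_{C\leftrightarrow AB}$ and $K_{A\leftarrow C\rightarrow B}\le D^\infty_{C\rightarrow AB}$.*

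**Proof.** A protocol on $n$ copies with error $\epsilon$, followed by the privacy test, is a measurement of the required class. By (5) it accepts the actual input with probability $q\ge1-\epsilon/2$. Every admissible $\sigma$ is a mixture of products of PPT link states, so by Theorem 2 it is accepted with probability at most $2^{-m}$. The relative entropy of the outcomes is thus at least $qm-h(q)\ge(1-\epsilon/2)m-1$. Divide by $n$, and let $n\to\infty$ and then $\epsilon\to0$. ∎

### Entanglement Cost Bound

Let $E_C$ denote the entanglement cost, $E_D$ the distillable entanglement and $E_{sq}$ the squashed entanglement. This last bound uses the following published results.

- For $R>E_C(\rho)$ and large $n$, the state $\rho^{\otimes n}$ can be prepared to any fixed accuracy from $\lceil nR\rceil$ maximally entangled qubit pairs. One-way communication in either chosen direction suffices [17].
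- $E_{sq}$ does not increase under LOCC and is at most $\frac12I(A:B)$ [18].
- If $\tau\approx_\epsilon\gamma_m$ with $\epsilon\le1$, then $E_{sq}(\tau)\ge(1-2\sqrt\epsilon)m-4$ [19].
- The hashing inequality $S(B)-S(AB)\le E_D^{A\to B}$ holds, where $S$ is the von Neumann entropy and the arrow indicates one-way communication [16].

Replacing Alice's link by maximally entangled pairs at the outset avoids the ensembles and the classical squashed entanglement used in [4].

**Proposition 6** ([4]). *For all states,*

$$
K_{A\leftarrow C\leftrightarrow B}(\rho\otimes\tilde\rho)\le\tfrac12E_C(\rho)+\tfrac12E_D(\tilde\rho),\qquad K_{A\leftarrow C\rightarrow B}(\rho\otimes\tilde\rho)\le\tfrac12E_C(\rho)+\tfrac12E_D^{C\to B}(\tilde\rho).
$$

**Proof.** Fix $R>E_C(\rho)$ and a protocol on $n$ copies with error $\epsilon\le1/2$, where $n$ is large. Precede it by a preparation of $\rho^{\otimes n}$ with error $\epsilon$ from $k=\lceil nR\rceil$ pairs, using messages from Charlie to Alice. The output $\tau$ then satisfies $\tau\approx_{2\epsilon}\gamma_m$.

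Alice sends nothing, so she may act last. Let $\xi$ be the state of her $k$ qubits and Bob's systems just before she acts, with Bob holding the messages meant for her. Since $\tau$ arises from $\xi$ by LOCC,

$$
(1-2\sqrt{2\epsilon})m-4\le E_{sq}(\tau)\le\tfrac12I(A:B)_\xi\le\tfrac12k+\tfrac12E_D^{A\to B}(\xi).
$$

If Alice joins Charlie's laboratory, the $k$ pairs become local and $\xi$ is obtained from $\tilde\rho^{\otimes n}$ by LOCC. Thus $E_D^{A\to B}(\xi)\le nE_D(\tilde\rho)$. If Bob also sends nothing, then $E_D^{A\to B}(\xi)\le nE_D^{C\to B}(\tilde\rho)$. Divide by $n$, and let $n\to\infty$, $\epsilon\to0$ and $R\to E_C(\rho)$. ∎
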